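# Mean-field networks on infinite-dimensional data: exact sampling from the population optimum under analytic losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network in the mean-field regime is trained by minimizing a KL-regularized risk over the distribution of its neurons. For infinite-dimensional inputs and streaming data, the known guarantee is an optimality gap of order $1/n$ after $n$ examples, plus errors from particles, time steps and truncation. We show that, for bounded neurons and analytic convex losses such as the square and logistic losses, all these errors can be removed from the law of the output.

At regularization strength $\lambda$, our algorithm reads $O(\lambda^{-3})$ examples on average. It returns a neuron whose law, taken over the data and the internal randomness, is *exactly* the population optimum. It uses $\mathrm{poly}(1/\lambda)$ expected arithmetic operations and calls to an exact sampler for the linearized problem. For a Gaussian reference measure with a computable covariance kernel, it runs without that sampler in expected time $e^{O(1/\lambda)}$.

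With a fixed budget of $n$ examples, the law of the output has gap $O(e^{-c\lambda^3n})$. The exponent $\lambda^3$ is optimal over the class of bounded neurons and analytic losses. The main tool is a dimension-free unbiased estimator of analytic functionals of a distribution that preserves positivity.

## 1 Introduction

Curves, time series and kernel embeddings of graphs are naturally elements of an infinite-dimensional Hilbert space. Nishikawa et al. (2022) developed a mean-field theory of two-layer networks for such inputs. They minimize the risk plus $\lambda$ times the KL divergence from a Gaussian measure, extending the particle methods of Nitanda et al. (2021) and Oko et al. (2022).

Their guarantees separate two settings. In the online setting, the gap after $n$ examples is $O(1/(\lambda n))$. In the finite-sum setting, the outer loop converges exponentially. In both, the number of particles, the number of Langevin steps and the Galerkin dimension grow polynomially with the inverse accuracy, with constants of size $e^{O(1/\lambda)}$.

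These errors look unavoidable. The optimum $\pi_*$ solves a nonlinear equation containing two integrals that can only be sampled: one over the unknown data distribution, and one over $\pi_*$ itself. Moreover, $1/n$ is the minimax rate of strongly convex stochastic optimization (Agarwal et al., 2009). However, a mean-field method does not have to describe $\pi_*$. Its task is to produce neurons distributed according to $\pi_*$, and the minimax bound does not apply to that task.

**Our contributions.** We assume that the neurons are bounded and the loss is smooth and convex.

- For analytic losses, we draw an exact sample from $\pi_*$ using $O(\lambda^{-3})$ expected examples. The expected computation is $\mathrm{poly}(1/\lambda)$, given an exact sampler for the linearized problem (Theorem 6). In the Gaussian model with a computable covariance kernel, it is $e^{O(1/\lambda)}$ without that sampler (Corollary 7).
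- With at most $n$ examples, the law of the output has gap $O(e^{-c\lambda^3n})$ for analytic losses. For strongly convex losses with a $C^s$ derivative, $s>1$, the gap is $O((\log n/n)^s)$ (Theorem 8).
- Over the class of bounded neurons and analytic losses, the exponent $\lambda^3$ is optimal, and exact sampling needs $\Omega(\lambda^{-2})$ examples. For $\tanh$ networks and small $\lambda$, a fast rate forces the corresponding smoothness of the loss on an explicit interval (Theorem 9).

All these statements concern the unconditional law of a neuron. Running the algorithm $M$ times on fresh data gives a network distributed exactly as $\pi_*^{\otimes M}$. We do not claim a faster statistical rate for prediction.

**Other related works.** Suzuki et al. (2023) and Kook et al. (2024) bound the distance between the law of a finite particle system and $\pi_*$, at a cost polynomial in the inverse accuracy. A recent preprint (arXiv:2612.13331) studies corrections of the finite-particle bias. Lavigne (2026) proves linear rates for iterations on the space of measures.

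Exact simulation from an unknown distribution is the subject of Bernoulli factories (Keane and O'Brien, 1994). For one coin, Nacu and Peres (2005) showed that exponential tails correspond to analyticity, and Holtz et al. (2011) related polynomial tails to smoothness. Our smoothness results follow that pattern. Dughmi et al. (2017) sample exactly from exponential weights of unknown means, which is our problem for a linear loss and finitely many neurons. Koskela et al. (2025) and Paes Leme and Niazadeh (2026) construct constrained unbiased estimators for one coin and for polytopes.

Multilevel randomization gives unbiased estimates of minimizers (Blanchet and Glynn, 2015), but need not preserve positivity (Jacob and Thiery, 2015). Removing bias by evaluation at complex arguments appears in Stefanski (1989) for a Gaussian mean.

## 2 Two-layer network and its population optimum

**Neural network model.** A neuron is a measurable function $h(\theta,x)$ of a parameter $\theta\in\Theta$ and an input $x$. A distribution $\pi$ on $\Theta$ defines the network $f_\pi(x)=\int h(\theta,x)\,d\pi(\theta)$. We fix a reference probability measure $\nu$ on $\Theta$.

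Our main example is the *Gaussian model* of Nishikawa et al. (2022). There $\theta=(a,w)$, the vectors $w$ and $x$ lie in a separable Hilbert space, and
$$h(\theta,x)=\sigma_1(a)\sigma_2(\langle w,x\rangle).$$
Under $\nu$, $a$ and $w$ are independent centered Gaussians, and $w$ has covariance $\Sigma$.

**Notations.** We take $\lambda\in(0,1]$ and set $\beta=1/\lambda$. The total variation norm of a complex measure is $\|\cdot\|$, so a probability measure has norm one. Unless stated otherwise, $c$ and $C$ are absolute positive constants. For a loss $\ell(u,y)$ we write $\psi=\partial_u\ell$, and primes on $\psi$ denote derivatives in $u$.

**Objective.** Given i.i.d. examples from an unknown distribution $\mathcal D$, we consider
$$\mathcal L(\pi)=\mathbb E_{(x,y)\sim\mathcal D}[\ell(f_\pi(x),y)]+\lambda\,\mathrm{KL}(\pi\|\nu),\qquad \pi_*=\operatorname{argmin}\mathcal L. \tag{1}$$
The finite-sum setting is the case where $\mathcal D$ is an empirical measure.

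**Assumption 1.**

- **(A1)** $|h|\le1$.
- **(A2)** For every $y$, the function $\psi(\cdot,y)$ is nondecreasing, $1$-Lipschitz and bounded by $2$ on $[-1,1]$.
- **(A3)** For some $\rho\in(0,1]$ and every $y$, the function $\psi(\cdot,y)$ extends holomorphically to $\{u\in\mathbb C:\mathrm{dist}(u,[-1,1])<\rho\}$. On this set $|\psi|\le3$ and $|\psi'|\le2$, and $\psi'\ge0$ at its real points.

**Remark.** We assume (A1) and (A2) throughout. For labels in $[-1,1]$, the square and logistic losses satisfy (A2) and (A3) with $\rho=1$. We impose no smoothness on the activations or inputs, and no decay rate on the spectrum of $\Sigma$.

**Optimality condition.** We will vary both the data distribution and the reference measure. Put
$$V_Q[u](\theta)=\int\psi(u(x),y)h(\theta,x)\,dQ(x,y).$$
Fix a real offset $\hat V$ with $\|\hat V\|_\infty\le2$. For probability measures $Q$ on examples and $S$ on $\Theta$, the system
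$$W=\beta(V_Q[f]-\hat V),\qquad p=\frac{e^{-W}}{\int e^{-W}dS},\qquad f(x)=\int h(\theta,x)p(\theta)\,dS(\theta) \tag{2}$$
has a unique real solution (Appendix A). We denote it by $p(Q,S;\theta)$. It is defined at every $\theta$, including points outside the support of $S$.

When $\hat V=0$, the measure $\pi_Q=p(Q,\nu;\cdot)\,\nu$ minimizes (1) with $Q$ in place of $\mathcal D$. In particular $\pi_*=\pi_{\mathcal D}$, and
$$\lambda\,\mathrm{KL}(\pi\|\pi_*)\le\mathcal L(\pi)-\mathcal L(\pi_*)\le\lambda\,\mathrm{KL}(\pi\|\pi_*)+\tfrac12\|\pi-\pi_*\|^2. \tag{3}$$

**Computational model.** We count real arithmetic operations, evaluations of elementary functions and of $h,\psi,\psi'$, and draws from standard scalar distributions. These include the exit time of Brownian motion from an interval, which can be simulated exactly (Devroye, 2009).

A *linear Gibbs call* takes $V=\sum_i c_ih(\cdot,x_i)$ with $\sum_i|c_i|\le2$ and returns a sample from $\nu_V\propto e^{-\beta V}\nu$. This is the problem addressed by the inner loop of the particle methods above.

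## 3 Unbiased evaluation of analytic functionals

On a measurable space, let $\mathcal U_r$ be the set of complex measures of total mass one at distance less than $r$ from some probability measure. We call $F:\mathcal U_r\to\mathbb C$ *$r$-admissible* if it is bounded, holomorphic and has a first variation. The last condition means that each derivative $DF(Q)$ is integration against a bounded measurable function. We also require joint measurability in the atoms and weights of the argument. This holds for all functionals below, since they are limits of explicit iterations.

**Lemma 2.** *Let $0<r\le1/10$. There is a procedure with expected cost $\mathrm{poly}(1/r)$ that does the following for every distribution $P$.*

1. *It chooses an integer $N$, before seeing any sample, with $\mathbb P(N>n)\le3e^{-cr^2n}$ for all integers $n\ge0$. It then draws $N$ samples from $P$.*
2. *It returns a probability measure $Q$, a complex measure $Q'$ of mass one, and $Z\in\mathbb C$. Both measures are supported on the samples, $\|Q'-Q\|<r$, and $|Z|\le1/10$.*
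3. *For every $r$-admissible $F$,*
$$\mathbb E[\widehat F]=F(P),\qquad \widehat F:=F(Q)+Z\big(F(Q')-F(Q)\big). \tag{4}$$

The measure $Q$ is a normalized Feller branching diffusion started at $P$ and stopped at a Brownian exit time. At any positive time this diffusion is a finite sample with exponential weights, as in the Bayesian bootstrap. The correction in (4) undoes its bias by optional stopping.

The correction is small on every outcome, which is what preserves positivity. To use it, we need the solution of (2) to be analytic on a neighborhood of polynomial size.

**Lemma 3.** *Assume (A1)–(A3), and set $r=c_0\rho\lambda^{3/2}$ for a small absolute constant $c_0$. Let $\mathcal Q$ and $\mathcal S$ be convex sets of probability measures with $p\le\kappa$ on $\mathcal Q\times\mathcal S\times\Theta$.*

*Then $p$ extends holomorphically, with first variations in both arguments, to all mass-one pairs $(Q',S')$ such that*
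$$\|Q'-Q\|<r,\qquad\|S'-S\|<r/\kappa$$
*for some $(Q,S)\in\mathcal Q\times\mathcal S$. The extension solves (2), and for every $\theta$,*
$$\left|\frac{p(Q',S';\theta)}{p(Q,S;\theta)}-1\right|\le\frac1{10}. \tag{5}$$

*If the four measures have finite support, $p(Q',S';\theta)$ can be computed to relative error $2^{-j}$ at a cost polynomial in the support sizes, $\beta$, $1/\rho$ and $j$.*

Both lemmas are proved in Appendix B. In the rest of the main text, $r$ is the radius in Lemma 3.

## 4 Exact sampling from the population optimum

**Algorithm description.** The algorithm has two stages, and only the first reads data.

*Stage 1.* Apply Lemma 2 to $P=\mathcal D$ to obtain $(Q,Q',Z)$. With $\hat V=0$, these determine the measure
$$\tilde\pi=\operatorname{Re}\big[p(Q,\nu;\cdot)+Z\big(p(Q',\nu;\cdot)-p(Q,\nu;\cdot)\big)\big]\,\nu. \tag{6}$$

*Stage 2.* Sample from $\tilde\pi$ by rejection. A short run of dual averaging supplies a proposal $\hat\pi=\nu_{\hat V}$. The density $d\tilde\pi/d\hat\pi$ is an analytic functional of $\hat\pi$. A second use of Lemma 2, now with particles as the samples, therefore gives an unbiased acceptance probability. Appendix C gives the full procedure.

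**Convergence analysis.** The first stage gives an unbiased estimator of $\pi_*$ that is itself a probability measure.

**Proposition 4.** *Under (A1)–(A3), $\tilde\pi$ is a probability measure with $0.99\,\pi_Q\le\tilde\pi\le1.01\,\pi_Q$, and $\mathbb E[\tilde\pi]=\pi_*$.*

*Proof.* Apply Lemma 3 with $\mathcal Q$ the set of all probability measures, $\mathcal S=\{\nu\}$ and $\kappa=e^{4\beta}$. Both densities in (6) integrate to one. The bounds follow from (5) and $|Z|\le1/10$. For the last claim, apply (4) to $Q\mapsto p(Q,\nu;\theta)$ for each $\theta$. ∎

The second stage has a further difficulty. With small probability, the proposal or the particles are poor, and then $\kappa$ in Lemma 3 is exponentially large. An exact algorithm cannot ignore this event. We use an analytic cutoff to split the acceptance probability into a main part and a uniformly tiny remainder. The remainder is expensive to evaluate, but it is needed so rarely that its expected cost is polynomial.

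**Proposition 5.** *Under (A1)–(A3), for every outcome of Stage 1, Stage 2 returns an exact sample from $\tilde\pi$. Its expected number of operations and linear Gibbs calls is polynomial in $N$, $1/\lambda$ and $1/\rho$.*

All moments of $N$ are polynomial in $1/r$, so the two propositions give our main result.

**Theorem 6.** *Assume (A1)–(A3). For every $\mathcal D$, the algorithm terminates almost surely and its output has law exactly $\pi_*$. The number of examples satisfies*
$$\mathbb P(N>n)\le3\exp(-c\rho^2\lambda^3n),\qquad \mathbb E[N]=O(\rho^{-2}\lambda^{-3}).$$
*The expected number of operations and linear Gibbs calls is $\mathrm{poly}(1/\lambda,1/\rho)$.*

In the Gaussian model, the calls can be implemented without truncating the Hilbert space.

**Corollary 7.** *Consider the Gaussian model under (A1)–(A3), and suppose that $\langle x,\Sigma x'\rangle$ can be evaluated at unit cost. Then $\pi_*$ can be sampled exactly in expected time $e^{O(1/\lambda)}\mathrm{poly}(1/\rho)$, with the sample size of Theorem 6. The neuron is represented lazily: any finite list of its preactivations can be generated exactly on request.*

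*Proof.* Stage 2 uses a neuron only through $(a,\langle w,x_1\rangle,\dots,\langle w,x_N\rangle)$. Under $\nu$, this is a Gaussian vector with known covariance. To implement a Gibbs call, draw the vector and accept it with probability $e^{-\beta(V+2)}\ge e^{-4\beta}$. The density of $\tilde\pi$ depends only on this vector, so further preactivations are obtained by Gaussian conditioning under $\nu$. ∎

For example, the average $f_M$ of $M$ independently produced neurons satisfies $\mathbb E f_M(x)=f_{\pi_*}(x)$ and $\operatorname{Var}f_M(x)\le1/M$ at every input.

## 5 Convergence rates in the online setting

We now fix the number of examples. We say that a rate $(\epsilon_n)$ is *achievable* if, for every $n$, some randomized procedure reads at most $n$ examples and outputs a neuron whose law $\pi_n$ satisfies
$$\mathcal L(\pi_n)-\mathcal L(\pi_*)\le\epsilon_n\quad\text{for every }\mathcal D.$$
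By convexity, an $O(1/(\lambda n))$ bound on the expected gap of a data-dependent iterate gives the same bound for this criterion.

**Algorithm description.** Choose $N$ as in Stage 1. If $N\le n$, run the exact algorithm. Otherwise, output a sample from $\nu$. For a non-analytic loss, first mollify $\psi$ at a scale proportional to $\sqrt{\log n/n}$.

**Convergence analysis.** The following two theorems are proved in Appendix D.

**Theorem 8.** *Assume (A1) and (A2).*

*(a) Under (A3), the rate $60\exp(-c\rho^2\lambda^3n)$ is achievable.*

*(b) Let $s>1$. Suppose that the functions $\psi(\cdot,y)$ are uniformly bounded in the Hölder space $C^s(\mathbb R)$. Suppose also that, for some $\iota>0$, we have $\iota\le\psi'\le1-\iota$ and $|\psi|\le2-\iota$ on $[-2,2]$. Then the rate $O((\log n/n)^s)$ is achievable, with a constant depending only on $\lambda$, $s$ and the loss.*

The lower bounds allow unlimited computation.

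**Theorem 9.**

*(a) There is a loss satisfying (A2) and (A3) with $\rho=1$ that has the following property. For every sufficiently small $\lambda$, there is a model satisfying (A1) in which no rate $O(e^{-\alpha n})$ with $\alpha>C\lambda^3$ is achievable.*

*(b) Take the square loss and let $1/\lambda\ge20$ be an integer. There are a model satisfying (A1) and a distribution $\mathcal D_0$ such that every algorithm that is exact for all $\mathcal D$ reads more than $\lambda^{-2}/100$ examples from $\mathcal D_0$ with probability at least $3/4$.*

*(c) Take a nondegenerate Gaussian model with $\sigma_1=\sigma_2=\tanh$ and a loss satisfying (A2). Suppose $\psi(u_0,y)<0$ for some $y$ and $u_0\in(0,1)$, and let $\lambda$ be sufficiently small. If an exponential rate is achievable, then $\psi(\cdot,y)$ is analytic on $(0,u_0)$. If $O(n^{-s})$ is achievable, then $\psi(\cdot,y)$ is locally $C^{s'}$ there for every $s'<s$.*

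The examples in (a) and (b) are general bounded neurons that depend on $\lambda$. They are not $\tanh$ networks.

## 6 Conclusion

For bounded neurons and analytic convex losses, polynomially many examples suffice to draw a neuron exactly from the population optimum, even when the inputs are infinite-dimensional. The nonlinear problem costs only a polynomial factor more than exact sampling for its linearization. Over this class, the optimal exponential rate for the law of the output is $e^{-\Theta(\lambda^3n)}$. The optimal expected sample size lies between $\lambda^{-2}$ and $\lambda^{-3}$, and we have not determined it.

# Appendix

## A Missing proofs in Section 2

### A.1 The optimality condition

Consider the strictly convex functional
$$\pi\mapsto\int\ell(f_\pi(x),y)\,dQ-\int\hat V\,d\pi+\lambda\,\mathrm{KL}(\pi\|S).$$
It is weakly lower semicontinuous on densities in $L^1(S)$, and its sublevel sets are uniformly integrable. Hence it has a unique minimizer $\pi$.

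Differentiating the loss along segments and using convexity of KL shows that $\pi$ also minimizes the problem with the loss linearized at $\pi$. The Gibbs variational principle then gives (2).

Conversely, suppose $\pi=pS$ solves (2). The excess value at any $\pi'$ is then
$$\lambda\,\mathrm{KL}(\pi'\|\pi)+\int\big[\ell(f_{\pi'},y)-\ell(f_\pi,y)-\psi(f_\pi,y)(f_{\pi'}-f_\pi)\big]\,dQ.$$
The integrand lies between $0$ and $\frac12\|\pi'-\pi\|^2$. This proves uniqueness in (2), and also (3). Since $|W|\le4\beta$, we always have $e^{-8\beta}\le p\le e^{8\beta}$.

### A.2 Auxiliary results

In this subsection $Q$ is supported on a finite list of examples. We write $|u|_{\max}$ for the maximum of $|u|$ over their inputs. The first lemma is a variant of dual averaging, and it holds for any reference measure $\nu$.

**Lemma 10.** *Let $\eta\in(0,1)$, $V_0=0$ and $V_{t+1}=(1-\eta)V_t+\eta V_Q[u_t]$. Suppose that $u_t$ takes values in $[-1,1]$ and $|u_t-f_{\nu_{V_t}}|_{\max}\le\eta$. Then $|u_t-f_{\pi_Q}|_{\max}\le7\beta\sqrt\eta$ at $t=\lceil\eta^{-2}\rceil$.*

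*Proof.* Put $\mu_t=\nu_{V_t}$, $k_t=\mathrm{KL}(\pi_Q\|\mu_t)$ and $G=V_Q[u_t]-V_t$. Since $|G|\le4$, Hoeffding's lemma gives
$$k_{t+1}-k_t=\beta\eta\int G\,d\pi_Q+\log\int e^{-\beta\eta G}d\mu_t\le\beta\eta\int G\,d(\pi_Q-\mu_t)+8\beta^2\eta^2.$$
Decompose
$$G=(V_Q[u_t]-V_Q[f_{\mu_t}])+(V_Q[f_{\mu_t}]-V_Q[f_{\pi_Q}])+(V_Q[f_{\pi_Q}]-V_t).$$
Against $\pi_Q-\mu_t$, the first term contributes at most $2\eta$. The second contributes at most zero, by monotonicity of $\psi$. The third contributes $-\lambda$ times the symmetrized KL divergence, which is at most $-\lambda k_t$.

Thus $k_{t+1}\le(1-\eta)k_t+10\beta^2\eta^2$. Since $k_0\le4\beta$, we have $k_t\le14\beta^2\eta$ at the stated time. Pinsker's inequality finishes the proof. ∎

**Lemma 11.** *Let $\hat V=V_Q[\hat u]$, where $\hat u$ takes values in $[-1,1]$. If $|f_S-\hat u|_{\max}\le\lambda/4$, then $p(Q,S;\theta)\le e^{1/2}$ for every $\theta$.*

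*Proof.* Let $f,W,p$ solve (2), and put $\Delta=\psi(f,y)-\psi(\hat u,y)$. Then
$$0\le\int(p-1)\log p\,dS=-\beta\int\Delta\,(f-f_S)\,dQ.$$
Combining this with (A2),
$$\Big(\int|\Delta|\,dQ\Big)^2\le\int\Delta\,(f-\hat u)\,dQ\le\int\Delta\,(f_S-\hat u)\,dQ\le\frac\lambda4\int|\Delta|\,dQ.$$
Hence $\|W\|_\infty\le\beta\int|\Delta|\,dQ\le1/4$, which gives the claim. ∎

## B Missing proofs in Section 3

### B.1 Proof of Lemma 2

Set $\varepsilon=r/20$ and $a=\varepsilon/10$. Draw one sample $z_0\sim P$ and condition on it. Let $F$ be $r$-admissible.

**Step 1: removing the mass constraint.** For a measure $X$ of total mass $m$, define
$$\mathsf n(X)=\delta_{z_0}+\frac{4(X-m\delta_{z_0})}{(1+m)^2},\qquad G(X)=F(\mathsf n(X)).$$
Then $\mathsf n(P)=P$. If $X\ge0$, then $\mathsf n(X)$ is a probability measure, because $4m\le(1+m)^2$.

If $X\ge0$ and $\|X'-X\|\le\varepsilon(1+m)$, then
$$\|\mathsf n(X')-\mathsf n(X)\|\le\frac{8\varepsilon}{(1-\varepsilon)^2}+2\big((1-\varepsilon)^{-2}-1\big)\le13\varepsilon<r. \tag{7}$$
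So $G$ is holomorphic near this ball and bounded by $\|F\|_\infty$.

**Step 2: a randomized Cauchy formula.** Regard $X=\sum_iw_i\delta_{z_i}$ as a function of its weights, and let $\mathcal A=\sum_iw_i\partial_{w_i}^2$.

Choose $i$ with probability $|w_i|/\|w\|_1$ and choose $\omega$ uniformly on the unit circle. For a holomorphic function $\Phi$, Cauchy's formula gives
$$\mathcal A\Phi(w)=\mathbb E\left[\frac{2\|w\|_1}{s^2\omega^2}\frac{w_i}{|w_i|}\,\Phi(w+s\omega e_i)\right].$$
If $w=0$, take the multiplier to be zero and leave $w$ unchanged.

Start from $X\ge0$ and repeat this step $k$ times with $s=\varepsilon(1+m)/k$. Let $X^{(k)}$ be the endpoint and $Z_k$ the product of the multipliers. The path stays in the ball of Step 1, where $\|w\|_1\le(1+\varepsilon)(1+m)$. Therefore
$$\mathcal A^kG(X)=\mathbb E[Z_kG(X^{(k)})\mid X],\qquad |Z_k|\le(2.1k^2/\varepsilon^2)^k. \tag{8}$$
Taking $G=1$ shows that $\mathbb E[Z_k\mid X]=0$ for $k\ge1$. The same argument with smaller steps bounds the first and second partial derivatives of $\mathcal A^kG$, uniformly over nonnegative weights and the number of atoms.

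**Step 3: the diffusion.** For $t>0$, let
$$X_t=t\sum_{i=1}^{N_t}E_i\delta_{z_i},$$
where $N_t\sim\mathrm{Poisson}(1/t)$, $E_i\sim\mathrm{Exp}(1)$ and $z_i\sim P$ are independent. Put $u(t)=\mathbb E\,G(X_t)$. We claim that
$$u^{(k)}(t)=\mathbb E\,\mathcal A^kG(X_t),\qquad u(0+)=F(P). \tag{9}$$

Fix $k$, let $\Phi=\mathcal A^kG$, and put $g_n(t)=\mathbb E[\Phi(X_t)\mid N_t=n]$. Setting a weight to zero in $\Phi$ is the same as deleting that atom. For $E\sim\mathrm{Exp}(1)$, integration by parts gives
$$\mathbb E[E\phi''(E)]=\mathbb E[E\phi'(E)]-\mathbb E[\phi(E)]+\phi(0).$$
Applying this to each weight,
$$\mathbb E[\mathcal A\Phi(X_t)\mid N_t=n]=g_n'-\frac nt(g_n-g_{n-1}).$$
Averaging over $n$ yields $\mathbb E[g'_{N_t}]-t^{-2}\mathbb E[g_{N_t+1}-g_{N_t}]$. This is the derivative of $\mathbb E\,\Phi(X_t)$, which proves the first claim.

For the second claim, let $X_{t,s}$ be defined like $X_t$ but with $\mathrm{Poisson}((1-s)/t)$ atoms. Put $Y_s=sP+X_{t,s}$ for $0\le s\le1$. Then
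$$\frac d{ds}\mathbb E\,G(Y_s)=\mathbb E\,DG(Y_s)[P]-\frac1t\,\mathbb E\big[G(Y_s+tE\delta_z)-G(Y_s)\big].$$
The linear terms cancel because $G$ has a first variation. Its second derivative is uniformly bounded on nonnegative measures, so the right side is $O(t)$. Integrating over $s$ completes the proof of (9).

**Step 4: optional stopping.** By (8) and (9), $u$ extends smoothly to $[0,\infty)$. Since $(2k)!\ge(2k/e)^{2k}$,
$$\frac{a^{2k}}{(2k)!}\Big(\frac{2.1k^2}{\varepsilon^2}\Big)^k\le0.04^k. \tag{10}$$
Following the classical series of Tychonoff (1935), define
$$U(t,x)=\sum_{k\ge0}\frac{(-x^2)^k}{(2k)!}u^{(k)}(t).$$
This series and its termwise derivatives converge uniformly for $t\ge0$ and $|x|\le2a$. It satisfies $\partial_tU+\partial_x^2U=0$.

Let $\tau$ be the exit time from $(-a,a)$ of an independent Brownian motion with generator $\partial_x^2$, started at zero. Since $U$ is bounded and even in $x$, optional stopping gives
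$$F(P)=U(0,0)=\mathbb E\,U(\tau,a)=\sum_{k\ge0}\frac{(-a^2)^k}{(2k)!}\,\mathbb E\,\mathcal A^kG(X_\tau). \tag{11}$$

**Step 5: the procedure.** Draw $\tau$ and $X=X_\tau$. Draw $k\ge1$ with probability $2^{-k}$, run Step 2, and return
$$Q=\mathsf n(X),\qquad Q'=\mathsf n(X^{(k)}),\qquad Z=\frac{2^k(-a^2)^k}{(2k)!}Z_k.$$
By (7) and (10), $\|Q'-Q\|<r$ and $|Z|\le0.08$. Identity (4) follows from (8), (11) and $\mathbb E[Z_k\mid X]=0$.

Finally, $\mathbb P(\tau\le t)\le2e^{-a^2/(4t)}$, so $\mathbb E\,e^{a^2/(8\tau)}\le3$. The Poisson generating function then gives $\mathbb E(1+a^2/8)^{N_\tau}\le3$. With $N=1+N_\tau$, Markov's inequality yields $\mathbb P(N>n)\le3e^{-a^2n/9}$. The cost is polynomial in $N$ and $k$. ∎

### B.2 Proof of Lemma 3

Fix $(Q,S)$ with real solution $(W,p,f)$, and let $\pi=pS$. Write $\xi=S'-S$, so that $\|p\xi\|<r$. We look for the perturbed solution in the form $W+w$. System (2) becomes $w=\Psi(w)$, where
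$$\Psi(w)=\beta\big(V_{Q'}[f_w]-V_Q[f]\big),\qquad f_w(x)=\frac{\int h(\cdot,x)e^{-w}\,d(\pi+p\xi)}{\int e^{-w}\,d(\pi+p\xi)}. \tag{12}$$

**The linear part.** Let $|w|_2$ be the standard deviation of $w$ under $\pi$. On bounded measurable complex functions, use the complete norm
$$\|w\|_*=\max\{|w|_2,\ \|w\|_\infty/(2\sqrt\beta)\}.$$
Put $\zeta(x,y)=\psi'(f(x),y)\in[0,1]$ and define
$$Hq=\int\sqrt\zeta\,q\,h(\cdot,x)\,dQ,\qquad H^*w=\sqrt\zeta\,\mathrm{Cov}_\pi(h(\cdot,x),w).$$
These operators are adjoint between $L^2(Q)$ and $L^2(\pi)$ modulo constants. Also $\|Hq\|_\infty\le\|q\|_{L^2(Q)}$.

For $J=I+\beta HH^*$, we have
$$J^{-1}=I-\beta H(I+\beta H^*H)^{-1}H^*,\qquad J^{-1}H=H(I+\beta H^*H)^{-1}.$$
The spectral theorem and the inequality $t/(1+\beta t^2)\le1/(2\sqrt\beta)$ give
$$\|J^{-1}g\|_*\le\|g\|_\infty,\qquad \|\beta J^{-1}Hq\|_*\le\sqrt\beta\,\|q\|_{L^2(Q)}. \tag{13}$$

**The remainder.** For a small constant $c_1$, set $\delta=c_1\rho\sqrt\lambda$ and $r=c_1\lambda\delta$. Thus $c_0=c_1^2$.

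If $\|w\|_*\le2\delta$, then $\|w\|_\infty\le4c_1$. Center $w$ in (12) and expand the exponential. Uniformly in $x$,
$$f_w-f=-\mathrm{Cov}_\pi(h(\cdot,x),w)+O(\delta^2+r)=O(\delta).$$

Cauchy's estimate gives $|\psi'''|\le C/\rho^2$ within distance $\rho/2$ of $[-1,1]$. Hence, for $0<t\le\rho/2$,
$$0\le\psi'(f\pm t,y)\le\zeta\pm t\psi''(f,y)+Ct^2/\rho^2.$$
Take $t=\rho\sqrt\zeta/2$, or let $t\to0$ if $\zeta=0$. This gives $|\psi''(f,y)|\le C\sqrt\zeta/\rho$.

Now expand $\psi(f_w,y)$ to second order. Both the linear and the quadratic terms carry a factor $\sqrt\zeta$, so
$$\Psi(w)+\beta HH^*w=\beta Hq+g,$$
where
$$\|q\|_\infty\le C(\delta^2/\rho+r),\qquad\|g\|_\infty\le C\beta(\delta^3/\rho^2+r).$$

Define $\mathcal M(w)=J^{-1}(\Psi(w)+\beta HH^*w)$. Its fixed points are the solutions of (12). By (13), $\|\mathcal M(w)\|_*\le Cc_1\delta\le\delta/20$ on the ball of radius $2\delta$. Cauchy's estimate then gives $\|D\mathcal M\|\le1/20$ on the ball of radius $\delta$.

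So $\mathcal M$ has a unique fixed point in that ball, and it has norm at most $\delta/20$. It is holomorphic in $(Q',S')$, as a uniform limit of Picard iterates. The perturbed density is
$$\frac{p\,e^{-w}}{\int e^{-w}\,d(\pi+p\xi)},$$
which satisfies (5) when $c_1$ is small.

**First variation and consistency.** The derivative of the fixed point is $(I-D\mathcal M)^{-1}J^{-1}$ applied to the derivative of $\Psi$ in $(Q',S')$. The latter is an integral against the perturbation. By the Neumann series, the former is the identity plus an integral operator. Fubini's theorem gives the first variation.

If the neighborhoods of two base points overlap, their intersection is convex and contains the real midpoint. At that midpoint both branches are real solutions of (2), so they coincide. They agree nearby by local uniqueness, and on the whole overlap by the identity theorem.

**Computation.** For finite supports, the unknowns are the values of $W$ at the atoms and at $\theta$. Apply Lemma 10 with exact averages and reference measure proportional to $e^{\beta\hat V}S$. In polynomial time, this gives a starting point within $\delta/4$ of the real solution in the supremum norm.

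Run Newton's method for the perturbed system (2). Newton's iterates are unchanged when the equation is multiplied by $J^{-1}$, so they are those for $w-\mathcal M(w)=0$. Since $\|D\mathcal M\|\le1/20$, they remain in the ball of radius $\delta$, and the error at least halves at each step. ∎

## C Missing proofs and details in Section 4

We describe Stage 2 and prove Proposition 5. Fix the output $(Q,Q',Z)$ of Stage 1, and take $|\cdot|_{\max}$ over its $N$ examples.

### C.1 One rejection trial

Let $C_0\ge1$ be the absolute constant chosen in Section C.4. Set
$$\kappa=e^{8\beta},\qquad\gamma=\kappa^{-C_0},\qquad\Gamma=\frac{(1-\gamma)\kappa}{\gamma},\qquad b_0=\frac\lambda{16},$$
$$K=\Big\lceil\log\frac{48\kappa^4}{\gamma r}\Big\rceil,\qquad L=\Big\lceil512\beta^2\log\frac{2NK}{b_0}\Big\rceil,\qquad r_1=\frac{rb_0}{100K},\qquad r_2=\frac{r_1}\kappa.$$

**Proposal.** Run the iteration of Lemma 10 with $7\beta\sqrt\eta=\lambda^2/32$. Compute each $u_t$ as a Monte Carlo average of Gibbs calls. By Hoeffding's inequality, polynomially many calls make all the averages accurate with probability at least $1/2$.

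Call the result $\hat u$, and put $\hat V=V_Q[\hat u]$ and $\hat\pi=\nu_{\hat V}$. From here on, (2) uses this offset.

A *block* $B$ is the empirical measure of an $L$-tuple of neurons. It is *good* if $|f_B-\hat u|_{\max}\le\lambda/8$, and *bad* otherwise. Let $P$ be the law of a block drawn i.i.d. from $\hat\pi$.

Draw $B_0\sim P$, and reject the trial if it is bad. Otherwise draw the proposal $\theta\sim\hat\pi$.

**Functionals.** Define
$$T(S)=p(Q,S;\theta)+Z\big(p(Q',S;\theta)-p(Q,S;\theta)\big).$$
Since $e^{\beta\hat V}\hat\pi\propto\nu$, the real solution at $(Q,\hat\pi)$ gives the measure $\pi_Q$. With $\xi=0$, equation (12) depends only on this measure and on $Q,Q'$. Therefore
$$\operatorname{Re}T(\hat\pi)=\frac{d\tilde\pi}{d\hat\pi}(\theta). \tag{14}$$

For a mass-one measure $R$ on blocks, put
$$S=\int B\,dR,\qquad b=R(\text{bad}),\qquad\Xi=\int_{\rm bad}(B-B_0)\,dR.$$
Define
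$$\varphi(b)=\frac1{1+(b/b_0)^K},\qquad\chi(b)=e^{-Kb/b_0},\qquad S^\flat=S-(1-\varphi(b))\,\Xi.$$
The two functionals are
$$F_1(R)=\chi(b)T(S^\flat),\qquad F_2(R)=T(S)+\Gamma\chi(b)\big(T(S)-T(S^\flat)\big).$$

**Acceptance.** The trial takes one of two branches.

- With probability $1-\gamma$, apply Lemma 2 to $P$ with radius $r_1$. Accept $\theta$ with probability $\operatorname{Re}\widehat F_1/2$.
- With probability $\gamma$, apply Lemma 2 to $P$ with radius $r_2$. Accept $\theta$ with probability $\operatorname{Re}\widehat F_2/(2\kappa)$.

After a rejection, repeat the whole trial independently, keeping only $(Q,Q',Z)$.

### C.2 The acceptance probabilities are valid

The estimates in this subsection hold for every $\hat u$, accurate or not.

**The cutoffs.** Suppose $\mathrm{dist}(b,[0,1])\le b_0/(4K)$. Then $\operatorname{Re}b\ge|b|-b_0/(2K)$. Either $|b|\le b_0/2$, or $|\arg b|\le\pi/(4K)$. In both cases $|\varphi(b)|\le2$. With $t=|b|/b_0$,
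$$|\chi(b)(1-\varphi(b))|\le2e^{1/2}(te^{-t})^K\le4e^{-K}. \tag{15}$$
On the neighborhood of half this width, Cauchy's estimate gives $|\varphi'|\le16K/b_0$.

If $R$ is a probability measure, then $S^\flat$ is a mixture of blocks with bad weight $b\varphi(b)\le b_0$. Thus
$$|f_{S^\flat}-\hat u|_{\max}\le\lambda/8+2b_0=\lambda/4. \tag{16}$$
If also $\|R'-R\|<r_1$, the bounds on $\varphi$ and $\varphi'$ give
$$\|S^\flat(R')-S^\flat(R)\|\le\Big(7+\frac{32K}{b_0}\Big)\|R'-R\|\le\frac{40K}{b_0}\|R'-R\|. \tag{17}$$

**The first branch.** By Lemma 11, we may apply Lemma 3 with density bound $2$ to the convex set of probability measures satisfying (16). The displacement in (17) is below $0.4r$, so $F_1$ is $r_1$-admissible.

Let $p_0=p(Q,S^\flat(R);\theta)\le e^{1/2}$. By (5),
$$|T(S^\flat(R))/p_0-1|\le0.01,\qquad|T(S^\flat(R'))/p_0-1|\le0.12.$$
The value of $\chi$ changes by a relative amount of at most $0.01$ between $R$ and $R'$. Hence $\widehat F_1$ is within $10\%$ of $\chi(b)p_0$, and $0\le\operatorname{Re}\widehat F_1\le2$.

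**The second branch.** Apply Lemma 3 to all probability measures $S$, with density bound $\kappa$. Then $|T|\le1.12\kappa$ on $\mathcal U_{r/\kappa}$. So $T$ is $(3\kappa^2/r)$-Lipschitz on the convex set $\mathcal U_{r/(2\kappa)}$.

For $R\in\mathcal U_{r_2}$, both $S$ and $S^\flat$ lie in that set, by (17). Thus $F_2$ is $r_2$-admissible. From (15) and $\|\Xi\|\le3$,
$$\big|\Gamma\chi(b)(T(S)-T(S^\flat))\big|\le\frac{36\kappa^3e^{-K}}{\gamma r}\le\frac{3}{4\kappa}.$$
This term therefore contributes at most $0.9/\kappa$ in absolute value to $\widehat F_2$. As in the first branch, the contribution of $T(S)$ is within $10\%$ of a number in $[1/\kappa,\kappa]$. Hence $0\le\operatorname{Re}\widehat F_2\le2\kappa$.

### C.3 Exactness

Condition on $\hat u$, on a good $B_0$, and on $\theta$. By Lemma 2, the acceptance probability is
$$\frac{1-\gamma}2\operatorname{Re}F_1(P)+\frac\gamma{2\kappa}\operatorname{Re}F_2(P)=\left(\frac{1-\gamma}2\chi(b(P))+\frac\gamma{2\kappa}\right)\operatorname{Re}T(\hat\pi). \tag{18}$$
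The terms containing $S^\flat$ cancel by the choice of $\Gamma$.

The factor in parentheses does not depend on $\theta$. By (14), an accepted proposal has law $\tilde\pi$, whatever $\hat u$ and $B_0$ were.

### C.4 Expected cost

With probability at least $1/2$, we have $|\hat u-f_{\pi_Q}|_{\max}\le\lambda^2/32$. In that case $\|\hat V-V_Q[f_{\pi_Q}]\|_\infty\le\lambda^2/32$. The map $V\mapsto f_{\nu_V}$ is $\beta$-Lipschitz in the supremum norm, so $|f_{\hat\pi}-\hat u|_{\max}\le\lambda/16$. Hoeffding's inequality now gives
$$b(P)\le2Ne^{-L\lambda^2/512}\le b_0/K.$$
Thus $B_0$ is good with probability at least $1/2$, and $\chi(b(P))\ge1/e$. By (18), each trial accepts with probability at least $1/50$.

To realize an acceptance coin, draw a uniform variable and refine the computation in Lemma 3 until the comparison is decided. With $j$ bits of relative precision, the comparison is undecided with probability at most $C(1+\Gamma)2^{-j}$. So the precision needed is $O(K)$ plus a variable with a geometric tail.

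The number of blocks in branch $i$ has an exponential tail of scale $r_i^{-2}$. The computation is a polynomial of fixed degree in that number. Hence the first branch has expected cost $\mathrm{poly}(N,K,\beta,1/\rho)$. The second has expected cost $\kappa^{C_0}\mathrm{poly}(N,K,\beta,1/\rho)$, where $C_0$ depends only on that fixed degree.

We use this $C_0$ in the definition of $\gamma$, so the probability of the second branch cancels its exponential factor. Finally, $K=O(\beta+\log(1/r))$. Wald's identity completes the proof of Proposition 5. ∎

## D Missing proofs in Section 5

### D.1 Proof of Theorem 8

**(a)** The output law is $\pi_n=\mathbb E[\tilde\pi\,1_{N\le n}+\nu\,1_{N>n}]$. Hence $\|\pi_n-\pi_*\|\le2\,\mathbb P(N>n)$.

By Proposition 4, $d\pi_n/d\nu$ lies in $[e^{-4\beta}/2,\,2e^{4\beta}]$. So $|\log(d\pi_n/d\pi_*)|\le9\beta$. Bounding KL by its symmetrized version and using (3),
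$$\mathcal L(\pi_n)-\mathcal L(\pi_*)\le10\|\pi_n-\pi_*\|\le60e^{-c\rho^2\lambda^3n}.$$

**(b)** Let $\phi$ be a polynomial times a Gaussian, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\psi_\rho$ be the convolution of $\psi$ with $\rho^{-1}\phi(\cdot/\rho)$. This function is entire, and on the real line
$$\Delta_\rho:=\|\psi_\rho-\psi\|_\infty=O(\rho^s).$$
For real $u$ and $|v|\le1$, the identity $\int\phi(t+iv)\,dt=1$ gives
$$\psi_\rho'(u+i\rho v)-\psi'(u)=\int\big(\psi'(u-\rho t)-\psi'(u)\big)\phi(t+iv)\,dt.$$
This tends to zero uniformly as $\rho\to0$. The same holds with $\psi$ in place of $\psi'$. So $\psi_\rho$ satisfies (A2) and (A3) for small $\rho$.

Let $\pi^\rho$ be the optimum for the mollified loss. The difference between the two losses is $\Delta_\rho$-Lipschitz. By optimality of $\pi^\rho$, Pinsker's inequality and (3),
$$\mathcal L(\pi^\rho)-\mathcal L(\pi_*)\le\Delta_\rho\|\pi^\rho-\pi_*\|\le\Delta_\rho\sqrt{2\beta\big(\mathcal L(\pi^\rho)-\mathcal L(\pi_*)\big)}.$$
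This gap is therefore at most $2\beta\Delta_\rho^2$.

Running the procedure of (a) for $\psi_\rho$ adds at most $(10+\Delta_\rho)\|\pi_n-\pi^\rho\|=O(e^{-c\rho^2\lambda^3n})$. Taking $\rho^2=s\log n/(c\lambda^3n)$ proves the claim. ∎

### D.2 An auxiliary result

Consider a family $\mathcal D_q=q\mathcal D_1+(1-q)\mathcal D_0$ and an input $x_0$. Under $\mathcal D_q$, put $F(q)=f_{\pi_*}(x_0)$ and $F_n(q)=f_{\pi_n}(x_0)$.

Each example can be generated from one coin of bias $q$ and independent randomness. Hence
$$F_n(q)=\sum_{k=0}^na_{n,k}\binom nkq^k(1-q)^{n-k},\qquad|a_{n,k}|\le1.$$
If the rate $\epsilon_n$ is achieved, (3) gives $|F_n-F|\le\sqrt{2\beta\epsilon_n}$ on $[0,1]$. The next lemma is a Bernstein-type inverse theorem, in the spirit of Nacu and Peres (2005) and Holtz et al. (2011).

**Lemma 12.** *If $\epsilon_n=O(e^{-\alpha n})$, then $F$ is analytic on $(0,1)$. It also extends holomorphically to the disc of radius $c\min\{\sqrt\alpha,1\}$ about $1/2$. If $\epsilon_n=O(n^{-s})$, then $F$ is locally $C^{s'}$ for every $s'<s$.*

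*Proof.* When $\operatorname{Re}q$ lies in a compact interval $I\subset(0,1)$,
$$|F_n(q)|\le(|q|+|1-q|)^n\le\exp\big(C_In(\operatorname{Im}q)^2\big). \tag{19}$$

In the exponential case, take a disc of radius $t$ whose real diameter lies in $I$. Apply the two-constants theorem to $F_{n+1}-F_n$ on each half-disc. On the concentric disc of radius $t/2$, this gives
$$|F_{n+1}-F_n|=O\big(\exp(-c\alpha n+C_It^2n)\big).$$
The bound is summable if $t^2\le c\alpha/(2C_I)$. This proves both assertions.

In the polynomial case, apply Cauchy's estimate to (19) at radius $n^{-1/2}$. Locally, $\|F_n\|_{C^k}=O(n^{k/2})$. The difference $G_j=F_{2^{j+1}}-F_{2^j}$ has supremum norm $O(2^{-js/2})$. By interpolation, locally,
$$\|G_j\|_{C^{s'}}=O\big(2^{-j(s(1-s'/k)-s')/2}\big).$$
This is summable when $k$ is large enough. ∎

### D.3 Proof of Theorem 9

**(a)** Take $y\in\{-1,0,1\}$ and $\psi(u,y)=(1-y^2)u-y$. Let $\Theta=\{+,-,\circ\}$, with $\nu$ proportional to $(1/2,1/2,\lambda)$. On two inputs, define
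$$h(\pm,x_0)=\pm\sqrt\lambda,\quad h(\circ,x_0)=1,\qquad h(\pm,x_1)=\pm1,\quad h(\circ,x_1)=0.$$
Let $\mathcal D_q$ give masses $1/2$, $q/2$ and $(1-q)/2$ to $(x_0,0)$, $(x_1,1)$ and $(x_1,-1)$, respectively.

Write $q=1/2+\lambda^{3/2}t$, $F(q)=2\lambda v$ and $z=\sqrt\lambda\,(t-v)$. The optimality condition (2) becomes
$$2v\big(\cosh z+\lambda e^{-v}\big)=\frac{\sinh z}{\sqrt\lambda}+e^{-v}.$$
This equation is holomorphic in $(\lambda,t,v)$. At $\lambda=0$ it reads $t=t_0(v):=3v-e^{-v}$.

For small $\lambda$, the implicit function theorem gives a holomorphic solution $t=t_\lambda(v)$ on $|v|<5$. It is real for real $v$ and converges uniformly to $t_0$. In particular, $|t_\lambda|<170$. For real $v$ in this disc, uniqueness in (2) gives
$$F\big(1/2+\lambda^{3/2}t_\lambda(v)\big)=2\lambda v.$$

Suppose $F$ extended holomorphically to the disc of radius $170\lambda^{3/2}$ about $1/2$. The last identity would then hold for all $|v|<5$, so $t_\lambda'$ would have no zero there. But $t_0'$ vanishes at $-\log3+i\pi$, which lies in the disc. By Hurwitz's theorem, $t_\lambda'$ also has a zero for small $\lambda$, a contradiction. Lemma 12 now gives $\alpha\le C\lambda^3$.

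**(b)** Let $m=1/\lambda$, and let $\nu$ be uniform on $\{1,\dots,m\}$. Put $h(j,x)=x_j$ for $x\in\{\pm1\}^m$. Let $\mathcal D_0$ be uniform on $\{\pm1\}^m\times\{\pm1\}$.

Fix $j$, set $t=10\lambda$, and let $\mathcal D_\pm$ have density $1\pm tyx_j$ with respect to $\mathcal D_0$. Let $q_\pm$ be the optimal mass of neuron $j$ under $\mathcal D_\pm$, and $q'_\pm$ that of each other neuron. By (2),
$$\log(q_\pm/q'_\pm)+\beta(q_\pm-q'_\pm)=\pm10.$$
Since $q'_+\le\lambda$ and $q'_-\le2\lambda$, we get $q_+\le11\lambda$ and $q_-\le2e^{-8}\lambda$.

Let $n=\lfloor m^2/100\rfloor$. Let $A_j$ be the event that an exact algorithm outputs $j$ after at most $n$ examples. The two likelihood ratios for $n$ examples have constant product $(1-t^2)^n$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(A_j)\le(1-t^2)^{-n/2}\sqrt{\mathbb P_+(A_j)\,\mathbb P_-(A_j)}\le e\sqrt{q_+q_-}\le\lambda/4.$$
Summing over $j$ proves the claim.

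**(c)** Choose $x_0$ such that $\langle w,x_0\rangle$ is nondegenerate. Take $\mathcal D_1=\delta_{(x_0,y)}$ and $\mathcal D_0=\delta_{(0,y)}$.

Let $g(t)$ be the mean of $h(\cdot,x_0)$ under the measure proportional to $e^{th(\cdot,x_0)}\nu$. It is an analytic increasing diffeomorphism from $\mathbb R$ onto $(-1,1)$, with $g(0)=0$. Since $h(\cdot,0)=0$, condition (2) says that $u=F(q)$ solves
$$\lambda g^{-1}(u)+q\,\psi(u,y)=0.$$
Take $\lambda$ small enough that $\lambda g^{-1}(u_0)<-\psi(u_0,y)$. On $(0,u_0)$, the function
$$q(u)=-\lambda g^{-1}(u)/\psi(u,y)$$
then takes values in $(0,1)$, is locally Lipschitz, and satisfies $F(q(u))=u$.

For $s\le1$, the conclusion already follows from (A2). Otherwise, Lemma 12 shows that $F$ is analytic in the exponential case, and locally $C^{s'}$ for $1<s'<s$ in the polynomial case. Since $q$ is locally Lipschitz, $F'(q(u))\ne0$. By the inverse function theorem, $q$ has the same regularity as $F$. So does $\psi(u,y)=-\lambda g^{-1}(u)/q(u)$. ∎
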